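# Fairness Limits the Gain from Cooperation in Multi-Agent Constrained Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents plays a common action. Each agent has its own linear reward and cost parameters, and the network's cost must stay below a threshold $\tau$ in every round. When the network's reward and cost are the averages of the local ones, cooperation is known to divide the regret by $\sqrt N$. We ask how much of this gain survives when the network gives priority to its worst-off agents. Call an aggregation rule *fair* if it is monotone, never favors inequality, and does not depend on the units of measurement. We prove that, in fixed dimension, every fair rule bounded away from the average has a gain of at most $O((\log N)^{3/2})$, even with free communication. We construct a coherent risk measure that attains this gain. We also determine the minimax regret, up to universal constants, for every rank-weighted rule, including the Gini criterion, conditional value-at-risk and the maximum. For weights $w_1\ge\dots\ge w_N$, large $N$, and horizons $T$ ranging from polynomial to $\exp(c\sqrt N/d)$, it is

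$$\frac{\sigma\sqrt{dT}}{\tau-c_0}\left(\sqrt d\,\|w\|_2+\frac1{\sqrt{\log N}}\sum_{k=1}^N w_k\log\frac{N+1-k}{k}\right).$$

Here $d$ is the dimension, $\sigma$ is the noise level, and $c_0$ is the cost of a known safe action. The upper bounds come from a distributed algorithm that does not need to know the noise distribution.

## I. Introduction

Afsharrad, Oftadeh, Moradipari and Lall [1] study $N$ heterogeneous agents that execute one action per round under a shared cost constraint. Their regret bound decreases like $1/\sqrt N$, although no two agents need have anything in common. This gain is the main reason to cooperate. It is obtained for one notion of network performance, the average over agents. We determine what happens to it under other notions.

For example, consider a utility that sets one demand-response program for many households. Each household experiences its own savings and its own discomfort. A cap on average discomfort allows a minority to bear all of it. The utility may therefore prefer to cap the mean discomfort of the worst-affected tenth, or a Gini-weighted mean. These quantities also pool a constant fraction of the households, so one might expect a similar gain. We show that almost all of the gain is lost.

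**Linear Bandits.** A single agent can achieve regret $\tilde O(d\sqrt T)$ by optimism [2] or by phased elimination with an optimal design [3, Ch. 22]. We build on the second method. We also use the standard hypercube lower bound [3, Ch. 24].

**Constrained Bandits.** Pacchiano et al. [4], [5] constrain the expected cost of each round's policy and obtain regret $\tilde O(d\sqrt T/(\tau-c_0))$. We use their type of constraint and their device of mixing a policy with the safe action.

**Multi-agent Stochastic Bandits.** The common-action linear model appears in [6]. Its constrained version [1] has the bound $\tilde O\big(\frac{d}{\tau-c_0}\sqrt{T/(N\log(1/|\lambda_2|))}\big)$, where $\lambda_2$ is the second eigenvalue of the communication matrix. These papers optimize an average, as does related work on identical agents [7] and adversarial losses [8]. Other objectives have been studied, notably Nash welfare [9]–[11] and the generalized Gini index of the time-averaged cost [12]. Those works address the dependence on the horizon and do not establish a gain from more agents.

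**Estimation of Nonsmooth Functionals.** Our tools come from [13]–[15]. In particular, Cai and Low [14] showed that $\frac1N\sum_i|u_i|$ can be estimated in Gaussian noise only at rate $(\log N)^{-1/2}$. Lower bounds by moment matching are due to this literature, as is bias correction by Taylor expansion around a pilot estimate [16]. The exponent $3/2$ was found by Carpentier et al. [17] for location estimation under one-sided contamination. There too it comes from the growth of polynomials at the end of an interval.

This paper has two main results. The first concerns all fair criteria at once. Unless a criterion is close to the average, its gain is at most $(\log N)^{3/2}$ (Theorem 3), and an explicit criterion attains this limit (Theorem 2). The reason for the limit is that a fair criterion hardly reacts to a few agents with unusually low cost. Such agents can be placed so that the data do not reveal whether the other agents are equal or split into two groups. The second result is the formula in the abstract (Theorems 2 and 4). It shows, for instance, that protecting the worst $\alpha$-fraction of agents, $\alpha\le1/2$, leaves a gain of $\sqrt{\log N}/\log(1/\alpha)$. To our knowledge, neither result was known even for the underlying estimation problem.

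## II. Preliminaries

**Notations.** The symbols $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. For $u\in\mathbb R^N$, let $\bar u$ be its average and $u_{(1)}\ge\dots\ge u_{(N)}$ its ordered entries. Put $S_k(u)=\sum_{i\le k}u_{(i)}$ and $\bar k=\min(k,N-k)$. We often use

$$\bar k\log(N/\bar k)\le\log\tbinom Nk\le\bar k\log(eN/\bar k).$$

The point mass at $x$ is $\delta_x$. A signed measure $\nu$ has positive and negative parts $\nu^\pm$ and total variation norm $\|\nu\|$. A variable $X$ is $s$-sub-Gaussian if $\mathbb Ee^{aX}\le e^{a^2s^2/2}$ for all $a$.

**Fair criteria.** A symmetric function $W:\mathbb R^N\to\mathbb R$ of the agents' costs is *fair* if:

1. it is nondecreasing in each coordinate;
2. it does not increase when two coordinates move toward each other with their sum fixed (the Pigou–Dalton principle);
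3. $W(au+b\mathbf 1)=aW(u)+b$ for all $a\ge0$ and $b\in\mathbb R$.

Every law-invariant coherent risk measure, applied to the empirical distribution of $u$, is fair. Properties 1 and 3 make $W$ 1-Lipschitz in $\|\cdot\|_\infty$. By [18, Thm. 3.A.8], properties 1 and 2 imply

$$S_k(u)\le S_k(u')\ \text{ for all }k\quad\Longrightarrow\quad W(u)\le W(u').\tag{1}$$

Let $\chi$ have $\lfloor N/2\rfloor$ entries equal to $1$, as many equal to $-1$, and one zero if $N$ is odd. Then $S_k(\chi)=\bar k$. The *inequality aversion* of $W$ is $\beta(W)=W(\chi)\in[0,1]$. By (1),

$$\bar u\le W(u)\le\bar u+\beta(W)\,\|u-\bar u\mathbf 1\|_\infty.\tag{2}$$

Thus $\beta(W)$ measures the distance from $W$ to the average, and it vanishes only for the average.

**Rank-weighted criteria.** Let $w_1\ge\dots\ge w_N\ge0$ sum to one. Put $w_{N+1}=0$ and $\omega_k=w_k-w_{k+1}$. The generalized Gini criterion [19]

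$$W_w(u)=\sum_kw_ku_{(k)}=\sum_k\omega_kS_k(u)$$

is fair. We define

$$\Lambda(w)=\sum_k\omega_k\log\binom Nk=\sum_kw_k\log\frac{N+1-k}k,\qquad \kappa(W_w)=\sqrt d\,\|w\|_2+\frac{\Lambda(w)}{\sqrt{\log N}}.$$

**An extremal criterion.** The function $\sinh\sqrt y/\sqrt y=\sum_jy^j/(2j+1)!$ is entire, and its modulus is at most $|y|^{-1/2}$ for $y<0$. Hence

$$\phi(x)=\int_{-\infty}^x(x-y)\Big(\frac{\sinh\sqrt y}{\sqrt y}\Big)^6dy$$

is finite, positive, strictly increasing and convex. For $b>0$, put $\Phi_u(q,b)=\frac1N\sum_i\phi\big(\frac{u_i-q}b\big)$. Call $(q,b)$ *admissible* for $u$ if $\Phi_u(q,b)\le\phi(1)$. We define

$$W_\star(u)=\inf\{q+2b:(q,b)\text{ is admissible for }u\},\qquad\kappa(W_\star)=\frac{\sqrt{d+\log N}}{\log^2N}.$$

This is a shortfall risk [20] optimized over its scale, as in entropic value-at-risk [21]. The choice of $\phi$ is what makes it easy to learn. Convexity gives

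$$\phi(v/b')\le\tfrac b{b'}\,\phi(v/b)+\big(1-\tfrac b{b'}\big)\phi(0)\qquad\text{for }b'\ge b.\tag{3}$$

In particular, increasing $q$ or $b$ preserves admissibility.

**Lemma 1.**

(a) $W_\star$ is fair and convex, and $\beta(W_\star)\ge c$ for $N\ge2$.

(b) $|\phi^{(j)}(x)|\le C^je^{7\sqrt{x_+}}/j!$ for all $j\ge1$ and $x\in\mathbb R$.

(c) There are a universal $\epsilon_*\in(0,1]$ and a universal integer $C_2$ with the following property. If $0<\epsilon\le\epsilon_*$, $\Phi_u(q,b)\le\phi(1)+\epsilon$, and $u_i'\le u_i+\epsilon(u_i-q)_+$ for all $i$, then $\Phi_{u'}(q,(1+C_2\epsilon)b)\le\phi(1)-\epsilon$.

*Proof.* (a) By Jensen's inequality, admissibility implies $q\ge\bar u-b$. Every pair $(u_{(1)},b)$ is admissible. Hence $\bar u\le W_\star(u)\le u_{(1)}$, and properties 1 and 3 follow from the definition. The function $b\,\Phi_u(q,b)$ is jointly convex in $(u,q,b)$, so $W_\star$ is convex. Convexity and symmetry give property 2.

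For $u=\chi$, admissibility also forces $\phi((1-q)/b)\le3\phi(1)$, so $q\ge1-Cb$. Thus $q+2b\ge\max(b,1-Cb)\ge c$.

(b) For complex $z$, we have $\sinh\sqrt z/\sqrt z=\frac12\int_{-1}^1e^{y\sqrt z}dy$, so $|\phi''(z)|\le e^{6|\mathrm{Re}\sqrt z|}$. On the circle $|z-x|=j^2$,

$$(\mathrm{Re}\sqrt z)^2=(|z|+\mathrm{Re}\,z)/2\le x_++j^2.$$

Cauchy's estimate gives $|\phi^{(j+2)}(x)|\le j!\,j^{-2j}e^{6j+6\sqrt{x_+}}\le e^{6j+6\sqrt{x_+}}/j!$. The bound on $\phi''$ is direct, and the bound on $\phi'$ follows by integration.

(c) Let $b_1=(1+\epsilon)b$. If $u_i\ge q$, then $(u_i'-q)/b_1\le(u_i-q)/b$. If $u_i<q$, use $u_i'\le u_i$ and (3). Together these give $\Phi_{u'}(q,b_1)\le\phi(1)+C\epsilon$. A second use of (3) gives

$$\Phi_{u'}(q,(1+C_2\epsilon)b)\le\phi(0)+\frac{1+\epsilon}{1+C_2\epsilon}\big(\phi(1)-\phi(0)+C\epsilon\big).$$

Take $\epsilon_*=\min\{1,(\phi(1)-\phi(0))/2\}$ and $C_2$ large. ∎

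## III. Problem Formulation

**Initial setup.** The agents are the nodes of a connected graph $G$. They share a decision set $\mathcal D\subset\mathbb R^d$. In round $t\le T$, a randomly selected agent forms a policy $\pi_t$, which is a distribution on $\mathcal D$. It draws $x_t\sim\pi_t$, and all agents play $x_t$.

**Local bandit problems.** Agent $i$ has unknown parameters $\theta^i,\mu^i\in\mathbb R^d$. It observes the reward $x_t^\top\theta^i+\eta^i_{\mathrm r,t}$ and the cost $x_t^\top\mu^i+\eta^i_{\mathrm c,t}$.

**The global bandit problem.** Two fair criteria $W_{\rm r}$ and $W_{\rm c}$ define the network's reward and cost:

$$f_{\rm r}(x)=-W_{\rm r}\big((-x^\top\theta^i)_{i\le N}\big),\qquad f_{\rm c}(x)=W_{\rm c}\big((x^\top\mu^i)_{i\le N}\big).$$

The signs make $f_{\rm r}$ emphasize agents with low reward. For either function, write $f(\pi)=\mathbb E_{x\sim\pi}f(x)$. A policy is *feasible* if $f_{\rm c}(\pi)\le\tau$. Let $V^*$ be the largest reward of a feasible policy. The regret is

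$$\mathcal R(T)=\sum_{t=1}^T\big(V^*-f_{\rm r}(\pi_t)\big).$$

When both criteria are the average, these are the objective and constraint of [1].

**Network structure.** Neighbors exchange one message per round. The agents know $N$, $T$ and the diameter of $G$. Unlike the protocol in [1], ours uses messages longer than two numbers.

**Assumptions.**

*Assumption 1.* Given the past and $x_t$, the $N$ noise pairs are independent, with laws that depend only on $(i,t,x_t)$. Each noise variable is $\sigma$-sub-Gaussian for a known $\sigma>0$.

*Assumption 2.* The set $\mathcal D$ is compact and does not change with time. For all $i$ and $x\in\mathcal D$, both $x^\top\theta^i$ and $x^\top\mu^i$ lie in $[0,1]$.

*Assumption 3.* The agents know an action $x_0\in\mathcal D$ and a number $c_0$ with $f_{\rm c}(x_0)\le c_0<\tau$. We write $\gamma=\tau-c_0$ and take $\gamma\le1/2$.

*Assumption 4.* We have $d\ge2$, the failure probability is $\delta\le0.1$, and $C_0\,d\log\frac T{\gamma\delta}\le\sqrt N$ for a large universal constant $C_0$.

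Independence across agents also underlies the $1/\sqrt N$ factor in [1]. Assumption 4 says that the network is large. It makes $N$ exceed any fixed universal constant, which we use without further comment.

The *minimax regret* $\mathcal R^*$ is the infimum of the numbers $\rho$ with the following property. For every $(\mathcal D,x_0,c_0,\tau)$ with gap $\gamma$, some algorithm ensures on every instance, with probability at least $0.9$, that all $\pi_t$ are feasible and $\mathcal R(T)\le\rho$.

## IV. Algorithm Description

Our algorithm, Multi-Agent Fair Phased Elimination (MA-FPE), maintains a shrinking set of policies. As in [1], each episode has an exploration-exploitation phase and a communication phase. In this section and the next, each of $W_{\rm r},W_{\rm c}$ is rank-weighted or equal to $W_\star$. Put

$$\kappa=\kappa(W_{\rm r})+\frac{\kappa(W_{\rm c})}\gamma,\qquad\bar\epsilon=\sigma\kappa\sqrt{\frac{d\log(1/\delta)}T}+\frac{24}T,\qquad\epsilon_\ell=\frac{2^{-\ell}}\gamma,\qquad m=\lceil2\log_2N\rceil.$$

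Let $L$ be the least $\ell\ge0$ with $\epsilon_\ell\le\bar\epsilon$, so that $L\le\log_2(T/\gamma)$. Episode $\ell<L$ uses the parameters

$$\epsilon=\epsilon_\ell,\qquad\iota=L-\ell+\log(12/\delta),\qquad s=\epsilon/(64C_1\kappa\sqrt\iota),$$

where $C_1$ is the constant in Theorem 1.

**Candidate policies.** Give the span of $\mathcal D$ the norm whose unit ball is $\mathrm{conv}(\mathcal D\cup-\mathcal D)$. Choose a $(\gamma/T)$-net inside $\mathcal D$ with at most $(3T/\gamma)^d$ points. Let $\Pi_0$ consist of the distributions on at most two net points whose probabilities are multiples of $1/\lceil T/\gamma\rceil$. Then $|\Pi_0|\le(3T/\gamma)^{2d+1}$.

The *pieces* of $\pi$ are the vectors $\pi(x)x$ for $x$ in its support. By property 3, each of $f_{\rm r}(\pi)$ and $f_{\rm c}(\pi)$ is the sum of that function's values at the pieces. We compare policies by the penalized reward

$$J(\pi)=f_{\rm r}(\pi)-\tfrac2\gamma\big(f_{\rm c}(\pi)-\tau\big)_+.$$

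**Exploration-exploitation phase.** Let $\mathcal Z$ be the set of pieces of the policies in $\Pi_\ell$. The Kiefer–Wolfowitz theorem [3, Thm. 21.1] gives a distribution $(\nu_j)$ on at most $d^2$ pieces $z_j$ such that

$$\|z\|_\circ^2:=z^\top\Sigma^{-1}z/d\le1\ \text{ for all }z\in\mathcal Z,\qquad\text{where }\Sigma=\sum_j\nu_jz_jz_j^\top.$$

The inverse is taken on the span of $\mathcal Z$. Write $z_j=p_ja_j$, where $a_j$ is an action that has probability $p_j$ under some $\pi^j\in\Pi_\ell$. For a policy $\pi$ and an action $a$, define

$$\mathrm{safe}_\epsilon(\pi,a)=\frac{\pi+\gamma\epsilon\,\delta_a+2\epsilon\,\delta_{x_0}}{1+\gamma\epsilon+2\epsilon}.$$

For each $j$, the network plays $\mathrm{safe}_\epsilon(\pi^j,a_j)$ for a block of

$$\Big\lceil\frac{1+\gamma\epsilon+2\epsilon}{p_j+\gamma\epsilon}\Big(4mn_j+8\log\frac{2d^2L}\delta\Big)\Big\rceil\ \text{ rounds},\qquad\text{where }n_j=\Big\lceil\frac{\sigma^2d\,\nu_jp_j^2}{ms^2}\Big\rceil.\tag{4}$$

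The first $2mn_j$ plays of $a_j$ in the block are split into $2m$ batches of size $n_j$. If there are too few plays, the network uses $x_0$ from then on.

Let $\bar c^{\,i,b}_j$ be agent $i$'s mean observed cost in batch $b$ of block $j$. The agent forms

$$\hat\mu^{i,b}=\Sigma^{-1}\sum_j\nu_jz_jp_j\bar c^{\,i,b}_j,\qquad b=1,\dots,2m,$$

and treats rewards in the same way. Condition on the past and on the actions of the episode. The error of $p_j\bar c_j^{\,i,b}$ has variance proxy at most $ms^2/(d\nu_j)$. The estimates are independent over $(i,b)$, and for $z$ in the span of $\mathcal Z$,

$$z^\top(\hat\mu^{i,b}-\mu^i)\ \text{ is }\ \sqrt m\,s\|z\|_\circ\text{-sub-Gaussian}.\tag{5}$$

**Communication phase.** The network plays $x_0$ for $\mathrm{diam}(G)$ rounds while the agents flood their estimates. All agents then hold the same data and perform the same computations. It therefore does not matter which agent is selected in a round.

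**Bias correction.** Fix a piece $z$ and let $u=u(z)=(z^\top\mu^i)_i$. For rewards, use $-\theta^i$ in place of $\mu^i$. Inserting noisy estimates into $W$ can cause a bias of order $s$ or more, which would leave no gain. We remove most of this bias as follows.

Let the *pilot* $y_i$ be the average of $m$ of the numbers $z^\top\hat\mu^{i,b}$. Call the other $m$ numbers $Y_{i1},\dots,Y_{im}$, and put $\zeta_i=u_i-y_i$. For a smooth function $F$, define

$$D_i(F)=\sum_{j=1}^m\frac{F^{(j)}(y_i)}{j!}U_{ij},\qquad U_{ij}=\binom mj^{-1}\sum_{A\subseteq\{1,\dots,m\},\,|A|=j}\ \prod_{b\in A}(Y_{ib}-y_i).$$

This estimates $F(u_i)-F(y_i)$. Let $\mathrm{clip}_a$ denote truncation to $[-aN^{1/4},aN^{1/4}]$.

**Estimating a rank-weighted criterion.** Let $n=\lfloor N/2\rfloor$. Since $S_k(u)=\sum_iu_i+S_{N-k}(-u)$,

$$W_w(u)=w_{n+1}\sum_iu_i+\sum_{k\le n}\omega_kS_k(u)+\sum_{n<k<N}\omega_kS_{N-k}(-u).\tag{6}$$

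In the first term, and in all terms with $\bar k<N^{7/8}$, we replace $u$ by $y$. It remains to estimate $S_k(u)$ for $N^{7/8}\le k\le N/2$; the same procedure applies to $-u$.

Let $r=\lceil\log_2(N/k)\rceil+1$ and $h=s\sqrt{200/\log N}$. Let $X$ have density $\psi(x)\propto\big(\frac{\sin(x/2r)}{x/2r}\big)^{2r}$, and put $F_q(v)=\mathbb E(v-q+hX)_+$. The estimate is

$$\hat S_k=\min_q\Big\{kq+\sum_i\big[F_q(y_i)+\mathrm{clip}_hD_i(F_q)\big]\Big\},\tag{7}$$

where $q\in h\mathbb Z$ and $|q|\le1+(4r+1)h$. This is a smoothed form of the identity $S_k(u)=\min_q\{kq+\sum_i(u_i-q)_+\}$ from [22].

**Estimating $W_\star$.** Put $\bar\zeta=Cs\sqrt{\iota(d+\log N)}$, $\lambda=c\log^2N$ and $b_0=\bar\zeta/\lambda$. The constants are fixed in the proof of Theorem 1. Consider the pairs $(q,b)\in(b_0\mathbb Z)^2$ with $b\ge b_0/\epsilon_*$ and $|q|,b\le3+Cb_0$. For such a pair, let $F(v)=\phi((v-q)/b)$, and call agent $i$ *low* if $y_i-q\le2\lambda b$. Accept the pair if

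$$\hat\Phi(q,b):=\frac1N\sum_iF(y_i)+\frac1N\sum_{i\text{ low}}\mathrm{clip}_{b_0/b}D_i(F)\le\phi(1).$$

The estimate is the least value of $q+2b$ over accepted pairs, or $1$ if there is none.

> **Algorithm 1: MA-FPE** (stopped after round $T$)
>
> For $\ell=0,\dots,L-1$:
> 1. Compute the design for $\Pi_\ell$ and play the blocks (4).
> 2. Play $x_0$ while flooding the local estimates.
> 3. Estimate $f_{\rm r}$ and $f_{\rm c}$ at every piece, and form the resulting estimate $\hat J$ of $J$.
> 4. Set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\hat J(\pi)\ge\max_{\Pi_\ell}\hat J-\epsilon_\ell/8\}$.
>
> Then play $\mathrm{safe}_{\epsilon_L}(\pi,x_0)$ for a fixed $\pi\in\Pi_L$.

The next lemma collects the probabilistic facts behind both estimators.

**Lemma 2.**

(a) Given the pilots, $\mathbb EU_{ij}=\zeta_i^j$ and $(\mathbb EU_{ij}^2)^{1/2}\le(|\zeta_i|+s\sqrt j)^j$.

(b) Let $D_1,\dots,D_N$ be independent with $\mathbb ED_i^2\le a^2N^{1/8}$. Then $|\sum_i(\mathrm{clip}_aD_i-\mathbb ED_i)|\le4aN^{7/8}$ with probability at least $1-2e^{-N^{5/8}}$.

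(c) With probability at least $1-2e^{-\iota}$, all $z\in\mathcal Z$ and all sets $A$ of agents satisfy

$$\sum_{i\in A}\zeta_i^2\le Cs^2(|A|\log N+d+\iota),\qquad\Big|\sum_{i=1}^N\zeta_i\Big|\le Cs\sqrt{N(d+\iota)}.$$

*Proof.* (a) Write $Y_{ib}-y_i=\zeta_i+\xi_b$. Then $U_{ij}=\sum_{l\le j}\binom jl\zeta_i^{j-l}V_l$, where $V_l$ is the average of $\prod_{b\in A}\xi_b$ over sets of size $l$. For $l\ge1$ these products are centered and orthogonal. Hence $\mathbb EV_l^2\le(ms^2)^l/\binom ml\le(ls^2)^l$. Apply Minkowski's inequality.

(b) Clipping changes each mean by at most $\mathbb ED_i^2/(aN^{1/4})\le aN^{-1/8}$. The centered clipped variables are bounded by $2aN^{1/4}$ and have total variance at most $a^2N^{9/8}$. Bernstein's inequality bounds their sum by $(\sqrt2+4/3)aN^{7/8}$ with the stated probability.

(c) The form $(v,z)\mapsto\sum_{i\in A}v_i\zeta_i(z)$ is bilinear. By (5), it is $s$-sub-Gaussian when $\|v\|_2\le1$ and $\|z\|_\circ\le1$. Its supremum is at most twice its maximum over a product of $1/4$-nets, which has size at most $9^{|A|+d}$. Take a union bound, allotting failure probability $e^{-\iota}(2N)^{-|A|}$ to each nonempty $A$. For the second inequality, fix $v=\mathbf 1/\sqrt N$ and use only the net in $z$. ∎

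## V. Regret Analysis

We first show that $\kappa(W)$ bounds the ratio between the network's error and one agent's error $s$.

**Theorem 1.** *Let $W$ be rank-weighted or equal to $W_\star$. Suppose that the local estimates are independent and satisfy (5), that $u(z)\in[-1,1]^N$ on $\mathcal Z$, and that $\iota\ge1$. Suppose also that $d$, $\iota$, $\log|\mathcal Z|$ and $\log(1/s)$ are at most $\sqrt N$. There is a universal $C_1$ such that, with probability at least $1-3e^{-\iota}$, the estimate $\hat W$ of Section IV satisfies*

$$|\hat W(z)-W(u(z))|\le C_1s\sqrt\iota\,\kappa(W)\qquad\text{for all }z\in\mathcal Z.$$

*Proof.* We use the event of Lemma 2(c) and one further event for each piece, rank and grid point. There are at most $e^{C\sqrt N}$ further events. Each fails with probability at most $4e^{-N^{5/8}}$, so together they add at most $e^{-\iota}$ to the failure probability.

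*Step 1: the uncorrected terms of (6).* Since $w_{n+1}\le2/N$ and $\|w\|_2\ge N^{-1/2}$, the first term has error at most $Cs\sqrt{d+\iota}\,\|w\|_2$.

Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ keeps the $\lceil(d+\iota)/\log N\rceil$ entries of largest modulus. Lemma 2(c), applied to these entries, gives

$$\|\zeta'\|_2\le Cs\sqrt{d+\iota+\log N},\qquad\|\zeta''\|_\infty\le Cs\sqrt{\log N}.$$

In each of the two sums over $k$ in (6), the terms with $\bar k<N^{7/8}$ form a rank-weighted sum with nonincreasing weights $w'\ge0$. In the first sum $w_i'\le w_i$, and in the second $w_i'\le w_{n+1}$. In both cases,

$$\|w'\|_2\le2\|w\|_2,\qquad\|w'\|_1\le\sum_{k:\,\bar k<N^{7/8}}\omega_k\bar k\le\frac{8\Lambda(w)}{\log N}.$$

A rank-weighted sum is the maximum of the inner products with permutations of its weights. Its error is therefore at most $\|w'\|_2\|\zeta'\|_2+\|w'\|_1\|\zeta''\|_\infty$. Using also $\|w'\|_2\le\|w'\|_1$, this is at most $Cs\sqrt\iota\,\kappa(W_w)$.

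*Step 2: the smoothing error in (7).* Before normalization, the density $\psi$ is at least $1/2$ on $[-1,1]$. Hence $\psi(x)\le(2r/|x|)^{2r}$. Since $r\ge2$,

$$\mathbb E(X-4r)_+\le\frac{16r^2\,4^{-r}}{(2r-1)(2r-2)}\le\frac{11k}N.$$

Let $\Gamma(q)=kq+\sum_iF_q(u_i)$. Jensen's inequality gives $\Gamma(q)\ge S_k(u)$ for all $q$. Some grid point satisfies $4rh\le q-u_{(k)}\le(4r+1)h$. At this point,

$$(u_i-q+hX)_+\le(u_i-u_{(k)})_++h(X-4r)_+,$$

so $\Gamma(q)\le S_k(u)+(4r+12)kh$.

*Step 3: the statistical error in (7).* The characteristic function of $X$ vanishes outside $[-1,1]$. Fourier inversion gives $|\psi^{(j)}|\le1$ for all $j\ge0$. Thus $|F_q^{(j)}|\le h^{1-j}$ for all $j\ge1$.

Put $B=s/h$, so that $B^2=(\log N)/200$. The inequality $j^j\le e^jj!$ and Cauchy–Schwarz give $\sum_j(2B\sqrt j)^j/j!\le\sqrt2e^{4eB^2}$. By Lemma 2(a),

$$\mathbb E[D_i(F_q)^2\mid y]^{1/2}\le h\sum_{j\ge1}\frac{(|\zeta_i|/h+B\sqrt j)^j}{j!}\le h\big(e^{2|\zeta_i|/h}+\sqrt2e^{4eB^2}\big).$$

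Since $\mathbb Ee^{a|\zeta_i|/h}\le2e^{a^2B^2/2}$, we obtain $\mathbb ED_i(F_q)^2\le8h^2e^{22B^2}\le h^2N^{1/8}$. Lemma 2(a) and Taylor's theorem also give

$$\big|\mathbb E[F_q(y_i)+D_i(F_q)]-F_q(u_i)\big|\le h\,\mathbb E\frac{(|\zeta_i|/h)^{m+1}}{(m+1)!}\le h2^{-m-1}\mathbb Ee^{2|\zeta_i|/h}\le\frac hN.$$

Because $F_q$ is 1-Lipschitz, the centered variables $F_q(y_i)$ are $Cs$-sub-Gaussian. Their sum has modulus at most $CsN^{13/16}\le hN^{7/8}$, except with probability $2e^{-N^{5/8}}$. By Lemma 2(b), the expression minimized in (7) is therefore within $6hN^{7/8}\le6hk$ of $\Gamma(q)$. With Step 2, this gives

$$|\hat S_k-S_k(u)|\le Chkr\le\frac{Cs}{\sqrt{\log N}}\log\binom Nk.$$

Summing with the coefficients in (6) proves the theorem for $W_w$.

*Step 4: the criterion $W_\star$.* Condition on pilots that satisfy Lemma 2(c). Choose the constant in $\bar\zeta$ so that $|\zeta_i|+s\sqrt m\le\bar\zeta$ for all $i$. Fix a grid pair. In this step write $\epsilon=b_0/b\le\epsilon_*$, so that $\bar\zeta/b=\epsilon\lambda$.

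For a low agent, $(v-q)/b\le3\lambda$ for all $v$ between $y_i$ and $u_i$. Take the constant in $\lambda$ small. Lemmas 1(b) and 2(a) then give

$$(\mathbb ED_i(F)^2)^{1/2}\le e^{7\sqrt{3\lambda}}\sum_{j\ge1}\frac{(C\epsilon\lambda)^j}{(j!)^2}\le\epsilon\,e^{7\sqrt{3\lambda}+2\sqrt{C\lambda}}\le\epsilon N^{1/16}.$$

The Taylor remainder is at most $\epsilon\,e^{7\sqrt{3\lambda}}(Ce^2\lambda/m^2)^{m+1}\le\epsilon/N$.

Let $\tilde u_i=u_i$ for low agents and $\tilde u_i=y_i$ for the others. Lemma 2(b) gives

$$|\hat\Phi(q,b)-\Phi_{\tilde u}(q,b)|\le\epsilon.\tag{8}$$

If $i$ is not low, both $y_i-q$ and $u_i-q$ exceed $\lambda b$, and they differ by at most $\epsilon\lambda b$. Hence every agent satisfies

$$|\tilde u_i-u_i|\le\epsilon\min\{(u_i-q)_+,(\tilde u_i-q)_+\}.\tag{9}$$

Suppose $(q,b)$ is accepted. By (8), (9) and Lemma 1(c), the pair $(q,b+C_2b_0)$ is admissible for $u$. So $W_\star(u)\le q+2b+2C_2b_0$.

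Conversely, take an admissible pair whose value is at most $W_\star(u)+b_0$. Since $q\ge\bar u-b$, it satisfies $|q|,b\le3+b_0$. Round it up to a grid pair $(q,b)$. This preserves admissibility and adds at most $Cb_0$ to the value. Now apply (8) and (9) at the grid pair $(q,b+C_2b_0)$, where they hold with a number smaller than $\epsilon=b_0/b$. Lemma 1(c) shows that this pair is accepted.

Thus $|\hat W-W_\star(u)|\le Cb_0\le Cs\sqrt\iota\,\kappa(W_\star)$. ∎

We now convert this accuracy into a regret bound.

**Theorem 2.** *Let Assumptions 1–4 hold, and let each of $W_{\rm r},W_{\rm c}$ be rank-weighted or equal to $W_\star$. With probability at least $1-\delta$, every policy played by MA-FPE is feasible and*

$$\mathcal R(T)\le C\sigma\sqrt{dT\log\tfrac1\delta}\,\Big(\kappa(W_{\rm r})+\frac{\kappa(W_{\rm c})}\gamma\Big)+C\Big(\frac{d^2}\gamma+\mathrm{diam}(G)\Big)\log^2\frac{NT}{\gamma\delta}.$$

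*Proof.* By Chernoff's bound, a block (4) yields too few plays with probability at most $\delta/(2d^2L)$. Every episode has $|\mathcal Z|\le2|\Pi_0|$ and $1/s\le TN/\gamma$, so Assumption 4 gives the hypotheses of Theorem 1. Summed over episodes and both criteria, that theorem fails with probability at most $\delta/2$. We exclude all these failures. Then $|\hat J-J|\le4C_1s\sqrt\iota\,\kappa=\epsilon_\ell/16$ on $\Pi_\ell$.

*Surviving policies.* We claim that every $\pi\in\Pi_\ell$ satisfies

$$f_{\rm r}(\pi)\ge V^*-\epsilon_\ell,\qquad f_{\rm c}(\pi)\le\tau+\gamma\epsilon_\ell.\tag{10}$$

This is immediate for $\ell=0$.

The optimal reward-cost pair lies on the boundary of the convex hull of a compact planar set. Hence some optimal policy has at most two atoms. Both $f_{\rm r}$ and $f_{\rm c}$ are 1-Lipschitz in the norm used for the net. Rounding this policy therefore shows that $\max_{\Pi_0}J\ge V^*-6/T$.

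A maximizer of $J$ is never eliminated. For $\ell<L$ we have $\epsilon_\ell>24/T$, so every $\pi\in\Pi_{\ell+1}$ satisfies

$$J(\pi)\ge V^*-6/T-\epsilon_\ell/4\ge V^*-\epsilon_{\ell+1}.$$

Let $v=(f_{\rm c}(\pi)-\tau)_+$. The policy $(\gamma\pi+v\delta_{x_0})/(\gamma+v)$ is feasible, so $f_{\rm r}(\pi)\le V^*(1+v/\gamma)\le V^*+v/\gamma$. Hence $J(\pi)\le V^*-v/\gamma$. Together with $f_{\rm r}\ge J$, this proves (10).

*Safety.* Let $\pi\in\Pi_\ell$ and $\epsilon=\epsilon_\ell$. By (10), the cost of $\mathrm{safe}_\epsilon(\pi,a)$ is at most

$$\frac{(\tau+\gamma\epsilon)+\gamma\epsilon+2\epsilon(\tau-\gamma)}{1+\gamma\epsilon+2\epsilon}\le\tau.$$

*Regret.* By (10), the same policy has regret at most $4\epsilon/(1+\gamma\epsilon+2\epsilon)$ per round. Multiplying by (4), block $j$ costs at most

$$\frac{C\epsilon\sigma^2d\,\nu_j}{s^2}+\frac C\gamma\log\frac{NT}{\gamma\delta}.$$

Since $\epsilon_\ell>2^{L-1-\ell}\bar\epsilon$, the first terms sum over all blocks and episodes to at most

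$$C\sigma^2\kappa^2d\sum_{\ell<L}\frac{L-\ell+\log(12/\delta)}{\epsilon_\ell}\le\frac{C\sigma^2\kappa^2d\log(1/\delta)}{\bar\epsilon}\le CT\bar\epsilon.$$

There are at most $d^2L$ blocks. Communication costs at most $L\,\mathrm{diam}(G)$, and the final policy costs at most $4T\bar\epsilon$. Adding these terms proves the bound. ∎

*Remark.* The second term in Theorem 2 is polylogarithmic in $T$. Under Assumption 4 it is at most $CN^2/\gamma$, so the first term dominates whenever $T\ge N^5/\sigma^2$.

## VI. Lower Bounds

In this section Assumption 4 holds with $\delta=0.1$, all noise variables are independent $\mathcal N(0,\sigma^2)$, and

$$T\ge Cd^2(1+\sigma^2/\gamma^2)\log^3N.\tag{11}$$

We let the algorithm see every signal immediately. The bounds therefore hold for every graph and every communication protocol.

### A. From indistinguishable networks to regret

Take $x_0=0$, $c_0=0$ and $\tau=\gamma$. Suppose that each nonzero action has a vector $v(x)\in[-\gamma,\gamma]^N$. We use two instances, specified on the nonzero actions.

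- In the *cost instance*, local costs are $\gamma+v_i(x)$ and local rewards are $1$. We put $W=W_{\rm c}$.
- In the *reward instance*, local costs are $0$ and local rewards are $\frac12-v_i(x)$. We put $W=W_{\rm r}$.

In both applications below, these means are linear in $x$.

Suppose that $W(v(x^*))\le0$ for some $x^*\ne0$. Suppose also that $W(v(x))\ge\Delta\,\mathrm{loss}(x)$ for all $x\ne0$, for some function $\mathrm{loss}$ and some $\Delta\in(0,\gamma]$. Set $\mathrm{loss}(0)=1$. Then every feasible policy satisfies

$$V^*-f_{\rm r}(\pi)\ge\begin{cases}\Delta\,\mathrm{loss}(\pi)/(2\gamma)&\text{in the cost instance,}\\ \Delta\,\mathrm{loss}(\pi)&\text{in the reward instance.}\end{cases}\tag{12}$$

Indeed, in the cost instance the left side equals $\pi(0)\ge0$, and feasibility gives $\gamma\pi(0)\ge\Delta(\mathrm{loss}(\pi)-\pi(0))$. In the reward instance, $V^*\ge\frac12$ and $f_{\rm r}(x)\le\frac12-\Delta\,\mathrm{loss}(x)$ for every $x$.

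Let $H=\log^{3/2}N$ and $g>0$. Two laws $\mathsf G$ (good) and $\mathsf B$ (bad) on $[-H,H]^N$ form a *$g$-hard pair* for $W$ if, for some number $a$:

- under $\mathsf G$, $W(u)\in[a-g/10,a]$ with probability at least $0.99$;
- under $\mathsf B$, $W(u)\ge a+g$ with probability at least $1-0.01/d$;
- after adding $\mathcal N(0,2I)$ noise, the two laws are within total variation distance $0.01$.

**Lemma 3.** If $W_{\rm c}$ has a $g$-hard pair, then $\mathcal R^*\ge cg\sigma\sqrt{dT}/\gamma$. If $W_{\rm r}$ has one, then $\mathcal R^*\ge cg\sigma\sqrt{dT}$.

*Proof.* Let $\mathcal D=\{0,e_1,\dots,e_d\}$, $n_0=\lfloor3T/(2d)\rfloor$ and $s=\sigma/\sqrt{2n_0}$. Put $v(e_j)=s(u^j-a\mathbf 1)$ for independent random vectors $u^j$, and let $\Delta=gs$. Since $|a|\le H$ and $g\le2H$, condition (11) gives $\|v(e_j)\|_\infty\le\gamma$ and $\Delta\le\gamma$.

First draw every $u^j$ from $\mathsf B$. Some arm $e_j$ has at most $T/d$ expected plays. With probability at least $1/3$, it is played at most $n_0$ times.

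Now draw this one $u^j$ from $\mathsf G$ instead. The event just described depends on arm $e_j$ only through its first $n_0$ observations. Their mean is a sufficient statistic, and it is an affine image of $u^j+\mathcal N(0,2I)$. So the event still has probability at least $1/3-0.01$.

By Chebyshev's inequality, $\sum_t\pi_t(e_j)$ exceeds the number of plays by more than $T/20$ with probability at most $100/T\le0.01$. With probability at least $0.98$, all $d$ values of $W$ lie in their prescribed ranges. In that case (12) applies with $\mathrm{loss}(e_j)=-0.1$ and loss $1$ elsewhere.

Since $n_0\le3T/4$, with probability more than $1/4$ both (12) and

$$\sum_t\mathrm{loss}(\pi_t)=T-1.1\sum_t\pi_t(e_j)\ge0.12T$$

hold. On this event, either some policy is infeasible or the regret is as large as claimed. The same probability bound holds for some fixed value of $(u^1,\dots,u^d)$. ∎

From now on, let $K=\lceil3\log N\rceil$ and $R=\sqrt K/5$. The next fact is standard [14].

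**Lemma 4.** Let $\nu$ be a signed measure on an interval of length $2R$ that annihilates all polynomials of degree at most $K$. Then $\|\nu*\mathcal N(0,1)\|\le N^{-3}\|\nu\|$.

*Proof.* Center the interval at $0$. The density of $\mathcal N(x,1)$ relative to $\mathcal N(0,1)$ is $\sum_jx^j\mathrm{He}_j/j!$, where the Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j^2=j!$. The norm is therefore at most

$$\|\nu\|\sum_{j>K}\frac{R^j}{\sqrt{j!}}\le\|\nu\|\sum_{j>K}e^{-j}\le N^{-3}\|\nu\|.\qquad∎$$

We also use two classical inequalities for a polynomial $p$ of degree at most $K$ [23, Ch. 4].

- *Markov:* if $|p|\le1$ on an interval of length $l$, then $|p'|\le2K^2/l$ on that interval.
- *Bernstein:* if $|p|\le1$ on $[-R,R]$, then $|p(z)|\le e^{K|z|/R}$ for all complex $z$.

### B. Every fair criterion

**Theorem 3.** *Let $W_{\rm r}$ and $W_{\rm c}$ be any fair criteria. If $\beta(W_{\rm c})\ge N^{-1/5}$, then*

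$$\mathcal R^*\ge c\,\frac{\beta(W_{\rm c})^2}{(\log N)^{3/2}}\cdot\frac{\sigma\sqrt{dT}}\gamma.$$

*The same statement holds for $W_{\rm r}$, without the factor $1/\gamma$.*

*Proof.* Let $W$ be the criterion in question. Put $\beta=\beta(W)$, $\epsilon=\beta/100$ and $h=\epsilon R/(10K^2)$. We make a network split between $h$ and $-h$ look like a network concentrated at $0$, by adding a few agents with low cost.

*Construction.* Consider the functional $\mathcal L(p)=\frac12p(h)+\frac12p(-h)-p(0)$ on polynomials of degree at most $K$. Suppose $|p(x)|\le h+|x|$ on $[-R,0]$, and write $p(x)=p(0)+x\tilde p(x)$. Then $|\tilde p|\le3$ on $[-R,-h]$, an interval of length at least $0.9R$. Applying Markov's inequality repeatedly and expanding at $-h$ gives

$$|\mathcal L(p)|=\frac h2\,|\tilde p(h)-\tilde p(-h)|\le\frac{3h}2\Big(e^{4K^2h/(0.9R)}-1\Big)\le\epsilon h.$$

By the Hahn–Banach and Riesz theorems, $\mathcal L$ is represented by a signed measure $\varrho$ on $[-R,0]$ with

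$$\int(h+|x|)\,d|\varrho|\le\epsilon h.$$

Since $\mathcal L(1)=0$, the parts $\varrho^\pm$ have the same mass $m_0\le\epsilon/2$. Define the probability measures

$$P=\frac{\frac12\delta_h+\frac12\delta_{-h}+\varrho^-}{1+m_0},\qquad Q=\frac{\delta_0+\varrho^+}{1+m_0}.$$

They have the same first $K$ moments, and their common mean is at least $-\epsilon h$. Put $\mathsf B=P^{\otimes N}$ and $\mathsf G=Q^{\otimes N}$. By Lemma 4, their noisy versions are within total variation distance $N^{-2}$.

*Separation.* By Hoeffding's inequality, $\bar u\ge-2\epsilon h$ under either law, and at least $k_0=\lceil N/3\rceil$ entries equal $h$ under $\mathsf B$. These statements fail with probability at most $2\exp(-cN\epsilon^4/K^4)\le0.01/d$.

Under $\mathsf G$ all entries are nonpositive. Monotonicity and (2) give $W(u)\in[-2\epsilon h,0]$.

Under $\mathsf B$, let $u'=u+2\epsilon h\mathbf 1$. Then $S_k(u')\ge kh$ for $k\le k_0$, and $S_N(u')\ge0$. Since $k\mapsto S_k(u')$ is concave, for $k\ge k_0$ we have

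$$S_k(u')\ge\frac{N-k}{N-k_0}\,k_0h\ge\frac{(N-k)h}2.$$

Thus $S_k(u')\ge S_k(h\chi/2)$ for every $k$. By (1), $W(u)\ge\beta h/2-2\epsilon h$.

The pair is therefore hard with $a=0$ and $g=0.4\beta h\asymp\beta^2(\log N)^{-3/2}$. Lemma 3 completes the proof. ∎

*Remark.* Some papers [9], [10] apply the criterion after taking the expectation over the policy. The cost bound of Theorem 3, without the factor $\sqrt d$, holds under that convention too. The two conventions agree on $\mathcal D=\{0,e_1\}$ by property 3. Use this decision set with $n_0=T$ in Lemma 3. Under $\mathsf B$, feasibility forces $\pi_t(0)\ge\Delta/(2\gamma)$ in every round. This event then has probability at least $0.88$ under $\mathsf G$, where with probability $0.99$ the regret of round $t$ equals $\pi_t(0)$.

### C. Every rank-weighted criterion

**Theorem 4.** *If $W_{\rm c}$ is rank-weighted, then $\mathcal R^*\ge c\,\kappa(W_{\rm c})\,\sigma\sqrt{dT}/\gamma$. If $W_{\rm r}$ is rank-weighted, then $\mathcal R^*\ge c\,\kappa(W_{\rm r})\,\sigma\sqrt{dT}$.*

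*Proof.* Let $w$ be the weights. It suffices to treat the two terms of $\kappa$ separately. Step 1 treats the first term, and Steps 2–5 treat the second.

*Step 1: the term $\sqrt d\,\|w\|_2$.* Let $\mathcal D=\{0\}\cup(\{1\}\times\{\pm1\}^{d-1})$. For $y^*\in\{\pm1\}^{d-1}$, let $\mathrm{loss}(1,y)$ be the fraction of coordinates in which $y$ and $y^*$ differ. Put

$$\Delta=\frac{(d-1)\sigma\|w\|_2}{\sqrt T},\qquad v_i(x)=\frac{w_i}{\|w\|_2^2}\,\Delta\,\mathrm{loss}(x).$$

Then $W_w(v(x))=\Delta\,\mathrm{loss}(x)$, and (11) gives the bounds needed for (12).

Flipping one coordinate of $y^*$ gives a law of the history at Kullback–Leibler divergence at most $T\Delta^2/(2(d-1)^2\sigma^2\|w\|_2^2)=1/2$. The total variation distance is thus at most $1/2$. Every action is wrong in that coordinate for at least one of the two instances, where the action $0$ counts as wrong for both.

Averaging over coordinates and over $y^*$, some $y^*$ has $\mathbb E\frac1T\sum_t\mathrm{loss}(\pi_t)\ge1/4$. This time average lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. Now apply (12).

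*Step 2: a building block.* Let $r^*=\lfloor\frac1{20}\log_2N\rfloor$ and $h=c_1R/K\asymp(\log N)^{-1/2}$, where $c_1\le1$ is a small constant. For $1\le r\le r^*$, define

$$\nu_r=\delta_{rh}-\sum_{j=0}^{r-1}a_j\delta_{-jh},\qquad a_j=\prod_{0\le i<r,\ i\ne j}\frac{r+i}{i-j}.$$

Then $\int p\,d\nu_r$ is the error of extrapolating $p$ to $rh$ from the nodes $0,-h,\dots,-(r-1)h$. We have $a_0\ge1$ and $|a_j|\le\binom{2r-1}r\binom{r-1}j$, so $\|\nu_r\|\le1+8^{r-1}$.

Let $p$ have degree at most $K$ and satisfy $|p|\le1$ on $[-R,R]$. Bernstein's polynomial inequality and Cauchy's estimate with radius $rR/K$ give $|p^{(r)}|\le(e^2K/R)^r$ on $[-rh,rh]$. By the Lagrange remainder formula,

$$\Big|\int p\,d\nu_r\Big|\le\binom{2r-1}rh^r\Big(\frac{e^2K}R\Big)^r\le(4e^2c_1)^r\le2^{-1000r}$$

for small $c_1$. By Hahn–Banach, there is a signed measure $\varrho_r$ on $[-R,R]$ with $\|\varrho_r\|\le2^{-1000r}$ such that $\nu_r-\varrho_r$ annihilates all polynomials of degree at most $K$. Both $\nu_r$ and $\varrho_r$ have total mass zero. Translate both by $3rR$, keeping their names. Different blocks now occupy disjoint subintervals of $(0,H]$, ordered by $r$.

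*Step 3: combining scales.* For $i\in\{0,1,2\}$, let $I_i$ be the set of numbers $2^i8^l\le r^*$ with integer $l\ge0$. Fix $i$ and let $\hat r=\max I_i$. Since $\hat r>r^*/8$, we have $\|\varrho_{\hat r}\|\le N^{-5}$. Replace $\varrho_{\hat r}$ by zero, and put

$$P=m_0\delta_0+\sum_{r\in I_i}2^{-5r}(\nu_r^++\varrho_r^-),\qquad Q=m_0\delta_0+\sum_{r\in I_i}2^{-5r}(\nu_r^-+\varrho_r^+),\qquad M=\frac{P+Q}2.$$

The $r$-th terms of $P$ and $Q$ have equal mass, and together they have mass at most $4^{-r}$. So one value $m_0\ge0$ makes both of them probability measures. Lemma 4, applied to each block, gives $\|(P-Q)*\mathcal N(0,1)\|\le N^{-3}$.

For $x\in(3rR,3rR+rh)$, we have

$$P(x,\infty)\ge2^{-5r},\qquad Q(x,\infty)\le2^{-1000r}+\sum_{r'\ge8r}4^{-r'}\le2^{-15r}.$$

If $r=\hat r$, then $Q(x,\infty)=0$.

Given $\alpha\in[1/N,1/64]$, take the largest power of two $r\le r^*$ with $\alpha\le2^{-6r}$, and take the $i$ with $r\in I_i$. Either $\alpha>2^{-12r}$ or $r=\hat r$. In both cases,

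$$P(x,\infty)\ge2\alpha\ \text{ and }\ Q(x,\infty)\le\alpha/2\quad\text{on an interval of length }rh\ge ch\log(1/\alpha).\tag{13}$$

*Step 4: sums of the largest samples.* Let $n=\lfloor N/4\rfloor$. For a law $E$ on $[0,H]$, define

$$\Psi_j(E)=\int_0^H\min\{j,nE(x,\infty)\}\,dx,\qquad\Gamma_j=\Psi_j(M)-\tfrac12\Psi_j(P)-\tfrac12\Psi_j(Q).$$

By concavity, the integrand of $\Gamma_j$ is nonnegative. This prevents cancellation between different ranks. By (13), for each $1\le j\le n/64$ there is a choice of $i$ with

$$\Gamma_j\ge chj\log(n/j).\tag{14}$$

Let $Z=(Z_1,\dots,Z_n)$ be i.i.d. from $E\in\{P,Q,M\}$. Then $S_j(Z)$ equals $\Psi_j$ of the empirical law. By the Dvoretzky–Kiefer–Wolfowitz inequality [24], with probability at least $1-2N^{-2}$, the number of samples above $x$ is within $\sqrt{n\log N}$ of $nE(x,\infty)$ for all $x$.

The largest point in the support of $E$ has mass at least $2^{-5\hat r-1}\ge N^{-1/4}/2$. On the event above, this gives $S_j(Z)=\Psi_j(E)$ for $j\le N^{2/3}$. For larger $j$, the difference is at most $H\sqrt{n\log N}$. Hence

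$$|S_j(Z)-\Psi_j(E)|\le j/\log N\qquad\text{for all }j\le n.\tag{15}$$

*Step 5: the hard pair.* Let $n_1=\lfloor n/128\rfloor$, and let $b\in[0,N/2]$ be a multiple of $n_1$. Consider

$$u=\pm(\underbrace{H,\dots,H}_{b},Z_1,\dots,Z_n,-Z_1,\dots,-Z_n,0,\dots,0)\in\mathbb R^N.$$

With the plus sign, $S_k(u)=H\min(k,b)+S_{j(k)}(Z)$, where $j(k)=\min\{(k-b)_+,n,N-k\}$. With the minus sign, the identity $S_k(-u)=S_{N-k}(u)-\sum_lu_l$ gives the same form with $k$ replaced by $N-k$. In either case,

$$W_w(u)=\text{constant}+\sum_k\omega_kS_{j(k)}(Z),\qquad\text{with }j(k)\le\bar k.$$

There are only $O(1)$ choices of $(i,b,\pm)$. For each $1\le k<N$, choose the sign so that the index in the formula for $j$ is $\bar k$. Take $b=0$ if $\bar k\le2n_1$, and otherwise take $b$ with $\bar k-b\in[n_1,2n_1]$. Then $c\bar k\le j(k)\le\min(\bar k,n/64)$. By (14), some $i$ gives $\Gamma_{j(k)}\ge ch\log\binom Nk$.

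Every $\Gamma_j$ is nonnegative. Summing over all choices therefore shows that a single choice satisfies

$$\sum_k\omega_k\Gamma_{j(k)}\ge2g,\qquad\text{where }g=ch\Lambda(w).$$

For this choice, $\sum_k\omega_k\Psi_{j(k)}$ is larger by at least $2g$ at $M$ than at one of $P,Q$. Let $\mathsf B$ be the law of $u$ under $M$, and let $\mathsf G$ be its law under that other measure.

By (15), $W_w(u)$ deviates from the corresponding deterministic value by at most

$$\sum_k\frac{\omega_k\bar k}{\log N}\le\frac{2\Lambda(w)}{\log N}\le\frac g{20}.$$

Observing $Z_l$ and $-Z_l$ with noise variance $2$ is equivalent to observing $Z_l$ with noise variance $1$. So the noisy laws are within total variation distance $N^{-2}$.

If $\Lambda(w)>0$, we have a $g$-hard pair with $g\asymp\Lambda(w)/\sqrt{\log N}$, and Lemma 3 applies. If $\Lambda(w)=0$, Step 1 suffices. ∎

### D. The resulting rates

Combining Theorems 2–4 with Lemma 1(a) gives the following.

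**Corollary.** *Let Assumptions 1–4 and (11) hold, and let $T\ge N^5/\sigma^2$. On every connected graph:*

1. *All rank-weighted criteria satisfy $\mathcal R^*\asymp\sigma\sqrt{dT}\,\big(\kappa(W_{\rm r})+\kappa(W_{\rm c})/\gamma\big)$.*
2. *If $d\le\log N$ and $W_{\rm r}=W_{\rm c}=W_\star$, then $\mathcal R^*\asymp\sigma\sqrt{dT}/(\gamma\log^{3/2}N)$. No fair cost criterion with inequality aversion bounded below has regret of smaller order.*

For fixed $d$ and $W_{\rm r}=W_{\rm c}$, the rates are as follows.

| Criterion | Order of $\mathcal R^*\big/(\sigma\sqrt T/\gamma)$ |
|---|---|
| Average | $N^{-1/2}$ |
| $W_\star$ | $(\log N)^{-3/2}$ |
| Gini, $w_k=(2(N-k)+1)/N^2$ | $(\log N)^{-1/2}$ |
| Mean of the worst $\alpha N$ agents, $\alpha\le1/2$ | $\log(1/\alpha)\,(\log N)^{-1/2}$ |
| Worst agent | $(\log N)^{1/2}$ |

A network that protects its worst $\alpha$-fraction learns faster than a single agent when $\log(1/\alpha)\ll\sqrt{\log N}$. It learns more slowly when $\log(1/\alpha)\gg\sqrt{\log N}$.

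These limits do not require very different agents. In the instances of Lemma 3, the local means of an action differ by at most $C\sigma\sqrt{d/T}\log^{3/2}N$.

## VII. Conclusion and Future Work

Among heterogeneous agents that share an action, the $\sqrt N$ gain from cooperation is special to averaging. A fixed amount of inequality aversion reduces the gain of any fair criterion to at most $(\log N)^{3/2}$, and this limit is attained. For rank-weighted criteria, one explicit function of the weights gives the minimax regret. The communication graph affects only a lower-order term.

The results describe large networks, and our constants are far from practical. The algorithm uses long messages, assumes a fixed decision set, and may enumerate exponentially many policies in $d$. Removing these restrictions is open, as is the sharp dependence on $\beta$ in Theorem 3. It would also be interesting to know whether letting agents play different actions, as proposed in [1], improves the dependence on $d$ under a fair criterion.
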